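\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BI}{\mathcal{I}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\step}[1]{\par\vspace{2mm}\noindent\underline{\emph{#1}:}\par\vspace{1mm}}

\begin{document}

\title{A Short Proof of the Ordentlich--Erez Coding Theorem\\
for the Gaussian MAC with One Linear Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Ordentlich and Erez on the symmetric
rate achievable over the two-user modulo-additive Gaussian multiple-access
channel when the users share one linear code. The proof bounds the expected
number of input pairs that are at least as likely as the transmitted pair, and
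then takes a union bound over single codewords. It uses one elementary lemma and
two cases. The original rate is recovered for every channel gain and
signal-to-noise ratio, and one of its two constraints, an additive penalty term,
and its restriction on the prime field size are shown to be unnecessary. The
corresponding rate for Gaussian interference channels with integer cross gains
follows.
\end{abstract}

\begin{IEEEkeywords}
Multiple-access channel, linear codes, Bhattacharyya bound, interference
alignment.
\end{IEEEkeywords}

\section{Introduction}

A basic tool for Gaussian networks with many users is to give all transmitters
the same linear code. Interfering codewords that arrive with integer gains then
add up to one codeword, and the receiver is left with a two-user multiple-access
channel (MAC) whose inputs are the desired signal and the aggregate
interference. The classical MAC coding theorem does not apply to this channel,
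because it draws the two codebooks independently.

Ordentlich and Erez \cite[Theorem~1]{OE} supplied a coding theorem for this
situation. It gives an explicit rate at finite signal-to-noise ratio (SNR), in
terms of how well the ratio of the two gains can be approximated by fractions.
The difficulty in proving it is that a competing pair of codewords can depend
linearly on the transmitted pair in many ways. The purpose of this paper is to
show that these dependencies need not be classified.

\subsection{Related Work}

Lattice alignment for interference channels goes back to Bresler, Parekh and Tse
\cite{BPT}. Etkin and E.~Ordentlich \cite{EO} and Motahari et al.\ \cite{MGMK}
obtained degrees-of-freedom results from Diophantine bounds on the minimum
distance of the received constellation. Dytso, Tuninetti and Devroye \cite{DTD}
later used the minimum distance of a sum of constellations to bound mutual
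information at finite SNR.

The proof in \cite{OE}, which is the closest work to ours, takes a union bound
over competing \emph{pairs} of messages.\footnote{The journal version of
\cite{OE} is \cite{OEj}. Our numbering and comparisons refer to the text of
\cite{OE} only.} The pairs are sorted into four types of linear dependence,
which are refined into ten cases, and the estimates for these cases rest on
eleven lemmas. We know of no shorter proof of the theorem in the literature.

Later coding theorems treat users that share a lattice or a generator matrix but
have their own dithers. This is the setting of compute-and-forward multiple
access \cite{OEN,ZG}, and of the joint typicality analyses of Lim et al.\
\cite{LFPNG} and Sen and Kim \cite{SK}, which sort competing messages by rank.
With individual dithers the users transmit from different cosets, whereas the
model of \cite{OE} prescribes a single encoder whose image is closed under
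addition. Sen and Kim remark after \cite[Proposition~2]{SK} that their region is
also achievable with zero dithers. For identical encoders this needs a further
hypothesis, since a channel that is symmetric in its inputs cannot reveal which
user sent which message. None of these results is used below.

\subsection{Summary of Results}

We prove the theorem of \cite{OE} in a somewhat stronger form
(Theorem~\ref{thm:main}). Consider the list of all pairs of input sequences,
codewords or not, that explain the channel output at least as well as the
transmitted pair. The list is short on average, because the points of the
received constellation are well separated. A codeword whose message lies outside
the span of the transmitted messages is independent of the list, so it is
unlikely to appear there \emph{with any partner}. This one step replaces Cases
A, B and C of \cite{OE}. The competitors inside the span are bounded in number,
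and the Cauchy--Schwarz inequality handles all of them.

Several ingredients are borrowed. The code ensemble, the Diophantine quantity
$\delta$, and the comparison of a Gaussian sum over a separated set with an
integral are from \cite{OE}. So is the observation that any positive error
exponent suffices inside the span. In \cite{OE} the separation bound is applied
to $p$-point slices of the received constellation. We apply it to all $p^2$
points, in the spirit of \cite{EO,MGMK,DTD}. The Bhattacharyya bound is
classical \cite[Ch.~5]{Gal}, and so is testing a random linear code against a
set of candidates, as in Loeliger's ambiguity decoder \cite{Loe}. Our
contribution is to combine these tools so that the case analysis disappears.

Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:mac} states and
proves the coding theorem, Section~\ref{sec:ia} applies it to the interference
channel, and Section~\ref{sec:conclusion} concludes. The Appendix deals with a
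point that \cite{OE} does not address: over the binary field the ensemble exceeds
the power constraint and has to be modified.

\section{Notational Conventions}
\label{sec:notation}

Let $L=\sqrt{12}$ and $\BI=[-L/2,L/2)$. For $x\in\RR$, we write $x^*$ for the
point of $\BI$ congruent to $x$ modulo $L$, and $\langle x\rangle$ for the
distance from $x$ to the nearest integer. The integers modulo $m$ are denoted by
$\ZZ_m$, and $p$ is always a prime. Boldface letters are row vectors, and scalar
maps act on them entrywise. The $t$-th column of a matrix $C$ is $C_t$.
Logarithms are binary.

\section{Achievable Symmetric Rate with One Linear Code}
\label{sec:mac}

\subsection{Problem statement}
\label{subsec:problem}

Fix $\gamma\in\RR$ and $\SNR>0$. The channel is
\begin{align}
Y=[X_1+\gamma X_2+Z]^*,
\label{eq:channel}
\end{align}
where the noise is i.i.d.\ $\mathcal{N}(0,1/\SNR)$. A code of length $n$ and rate
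$R$ has a set of at least $2^{nR}$ messages and one encoder $f$, with values in
$\BI^n$, that serves both users. The code must be \emph{linear}, meaning that
$[\mathbf{x}+\mathbf{x}']^*$ is a codeword whenever $\mathbf{x}$ and
$\mathbf{x}'$ are. It must also satisfy the power constraint
$\EE\|f(w)\|^2\le n$ for a uniform message $w$.

The users choose independent uniform messages, and $P_e$ is the probability that
the receiver fails to recover the ordered pair. The rate $R$ is
\emph{achievable} if such codes exist with $P_e\to0$ as $n\to\infty$.

\subsection{The previous result}

Define
\begin{align}
\delta(p,\gamma)=\min_{1\le l\le p-1}\langle l\gamma\rangle,
\qquad
\Omega(p,\gamma)=\frac1p+\sqrt{\frac{2\pi/3}{\delta^2(p,\gamma)\,\SNR}},
\label{eq:omega}
\end{align}
where $l$ is an integer, and $\Omega=\infty$ if $\delta=0$. In this notation,
\cite[Theorem~1]{OE} asserts that $R$ is achievable if
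\begin{align}
R<\max_{p\in\mathcal{P}'(\gamma)}\min\bigg\{
&-\frac12\log\bigg(\frac1{p^2}+\sqrt{\frac{2\pi/3}{\SNR}}
+\frac1p e^{-\frac{3\SNR}{2p^2}\delta^2(p,\gamma)}
+2e^{-\frac{3\SNR}{8}}\bigg),\nonumber\\
&-\log\Big(\Omega(p,\gamma)+2e^{-\frac{3\SNR}{8}}\Big)\bigg\}.
\label{eq:OE}
\end{align}
Here $\mathcal{P}'(\gamma)$ is the set of primes with
$e^{-3\SNR\,\tilde\gamma^2/(2p^2)}<1-2p\,e^{-3\SNR/8}$, and
$\tilde\gamma\in[-\frac14,\frac14)$ is congruent to $\gamma$ modulo $\frac12$.

\subsection{Main result and discussion}

\begin{theorem}
\label{thm:main}
In the setting of Section~\ref{subsec:problem}, for every $\gamma\in\RR$, every
$\SNR>0$ and every prime $p$, all positive rates
\begin{align}
R<-\log\Omega(p,\gamma)
\label{eq:rate}
\end{align}
are achievable.
\end{theorem}

\vspace{1mm}
\noindent\textbf{Discussion:}
The right side of \eqref{eq:rate} is at least the second entry of the minimum in
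\eqref{eq:OE}. Hence Theorem~\ref{thm:main} implies \cite[Theorem~1]{OE} in full.

The first entry in \eqref{eq:OE} plays the role of a sum-rate constraint, so its
absence may be surprising. However, Dirichlet's approximation theorem gives
$\delta(p,\gamma)\le 1/p$, and hence
$\Omega(p,\gamma)\ge2\big(2\pi/(3\SNR)\big)^{1/4}$. Thus \eqref{eq:rate} by
itself forces $2R<\frac12\log\SNR$.

\subsection{Proof of Theorem~\ref{thm:main}}
\label{subsec:proof}

Write $\delta=\delta(p,\gamma)$ and $\Omega=\Omega(p,\gamma)$. We may assume
$\delta>0$, since otherwise no rate satisfies \eqref{eq:rate}.

\step{Code ensemble and encoding}

Let $k=\lceil nR/\log p\rceil$, and draw $G$ uniformly from $\ZZ_p^{k\times n}$.
The message $\mathbf{w}\in\ZZ_p^k$ is encoded as
\begin{align*}
f(\mathbf{w})=\phi(\mathbf{w}G),
\qquad\text{where }\phi(a)=[La/p]^*\text{ for }a\in\ZZ_p.
\end{align*}
The code is linear, since
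$[f(\mathbf{w})+f(\mathbf{w}')]^*=f(\mathbf{w}+\mathbf{w}')$. For fixed $G$ and
uniform $\mathbf{w}$, each entry of $\mathbf{w}G$ is identically zero or uniform
on $\ZZ_p$. For odd $p$, every code in the ensemble therefore has power at most
$(L/p)^2(p^2-1)/12<1$. The error analysis below holds for all primes. For $p=2$
the power is corrected in the Appendix.

\step{Decoding}

Let $W\in\ZZ_p^{2\times k}$ have the two messages as its rows, and let $C=WG$. We
regard the columns of $C$ as the channel inputs. An input
$c=(c_1,c_2)^T\in\ZZ_p^2$ produces the output density
\begin{align*}
q(y|c)=\sum_{m\in\ZZ}\nu\big(y-s(c)-mL\big),\quad y\in\BI,
\qquad\text{where } s(c)=\phi(c_1)+\gamma\phi(c_2)
\end{align*}
and $\nu$ is the density of $Z$. Put $q(\mathbf{y}|C)=\prod_t q(y_t|C_t)$. The
decoder outputs any $\hat W\in\ZZ_p^{2\times k}$ that maximizes
$q(\mathbf{Y}|\hat WG)$.

\step{Analysis of error probability}

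The channel enters only through the Bhattacharyya coefficients
\begin{align*}
\beta(c,c')=\int_{\BI}\sqrt{q(y|c)\,q(y|c')}\,dy .
\end{align*}

\begin{lemma}
\label{lem:beta}
If $\delta>0$, then for every $c\in\ZZ_p^2$:
\begin{enumerate}
\item[(a)] $\beta(c,c)=1$, and $\beta(c,c')<1$ for all $c'\ne c$;
\item[(b)] $\sum_{c'\in\ZZ_p^2}\beta(c,c')\le p\,\Omega$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Consider the points $s(c)+mL$, indexed by $(c,m)\in\ZZ_p^2\times\ZZ$. Two points
with different indices differ by $\frac Lp(a+\gamma b)$, where $a,b$ are
integers, not both zero, and $|b|\le p-1$. If $b\ne0$ then
$|a+\gamma b|\ge\delta$, and if $b=0$ then $|a|\ge1\ge\delta$. So these points
are at least $d=L\delta/p$ apart.

(a) By Cauchy--Schwarz, $\beta(c,c')\le1$, with equality exactly when the two
densities coincide. Given $c$, the mean of $e^{2\pi iY/L}$ is
$e^{2\pi i s(c)/L}$ times the nonzero constant $\EE\,e^{2\pi iZ/L}$. The density
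therefore determines $s(c)$ modulo $L$, and by the separation it determines $c$.

(b) Bound the square root of a sum by the sum of the square roots, and join the
translates of $\BI$ into $\RR$. This gives
\begin{align*}
\beta(c,c')
\le\sum_{m\in\ZZ}\int_{\RR}\sqrt{\nu\big(y-s(c)\big)\,\nu\big(y-s(c')-mL\big)}\,dy
=\sum_{m\in\ZZ}e^{-\frac{\SNR}{8}\left(s(c')+mL-s(c)\right)^2}.
\end{align*}
Summing over $c'$ visits each of the separated points once, and the $j$-th point
on either side of $s(c)$ is at distance at least $jd$ from it. Hence
\begin{align*}
\sum_{c'}\beta(c,c')
\le1+2\sum_{j\ge1}e^{-\frac{\SNR}{8}d^2j^2}
\le1+\int_{\RR}e^{-\frac{\SNR}{8}d^2x^2}dx
=1+\sqrt{\frac{8\pi}{d^2\,\SNR}} .
\end{align*}
The last expression equals $p\,\Omega$, because $d^2=12\delta^2/p^2$.
\end{IEEEproof}

\vspace{2mm}
Each nontrivial linear combination of the rows of $W$ vanishes with probability
$p^{-k}$, so $W$ has rank two except with probability at most $p^{2-k}$.
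Condition on a value of $W$ of rank two. The columns of $C$ are then independent
and uniform on $\ZZ_p^2$. Define the list
\begin{align*}
\CL=\big\{C'\in\ZZ_p^{2\times n}:\ q(\mathbf{Y}|C')\ge q(\mathbf{Y}|C)\big\}.
\end{align*}
The rows of $C'$ are not required to be codewords, so $\CL$ is a function of $C$
and the noise alone. By Markov's inequality, every $C'$ satisfies
\begin{align}
\Pr(C'\in\CL\mid C)
\le\EE\left[\sqrt{\frac{q(\mathbf{Y}|C')}{q(\mathbf{Y}|C)}}\ \middle|\ C\right]
=\prod_{t=1}^n\beta(C_t,C'_t).
\label{eq:bhatt}
\end{align}
Summing over $C'$ and applying Lemma~\ref{lem:beta}(b) to each column, we get
\begin{align}
\EE|\CL|\le(p\,\Omega)^n.
\label{eq:list}
\end{align}
The decoder's output always satisfies $\hat WG\in\CL$. An error $\hat W\ne W$
falls under one of two cases.

\vspace{2mm}
\emph{Case 1: Some row of $\hat W$ is outside the row space of $W$.}
Then there is a vector $\mathbf{v}\in\ZZ_p^k$ outside this row space such that
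$\mathbf{v}G$ is one of the at most $2|\CL|$ rows that occur in $\CL$. For a fixed
$\mathbf{v}$ outside the row space, $\mathbf{v}G$ is uniform on $\ZZ_p^n$ and
independent of $(C,\mathbf{Z})$, hence of $\CL$. By the union bound over
$\mathbf{v}$ and \eqref{eq:list}, this case has probability at most
\begin{align*}
p^k\cdot\frac{2\,\EE|\CL|}{p^n}\le2p^k\Omega^n.
\end{align*}

\emph{Case 2: Both rows of $\hat W$ are in the row space of $W$.}
Then $\hat W=AW$ for some $A\in\ZZ_p^{2\times2}$ other than the identity $I$, and
$AC\in\CL$. For a fixed $A\ne I$, averaging \eqref{eq:bhatt} over $C$ gives
\begin{align*}
\Pr(AC\in\CL)\le\rho_A^n,
\qquad\text{where }\rho_A=\frac1{p^2}\sum_{c\in\ZZ_p^2}\beta(c,Ac).
\end{align*}
Since $Ac\ne c$ for some $c$, Lemma~\ref{lem:beta}(a) gives $\rho_A<1$.

\vspace{2mm}
Altogether, the error probability averaged over $G$ satisfies
\begin{align}
\EE[P_e]\le p^{2-k}+2p^k\Omega^n+\sum_{A\ne I}\rho_A^n .
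\label{eq:final}
\end{align}
As $n\to\infty$, the first term vanishes because $R>0$. The second is at most
$2p\,(2^R\Omega)^n$, which vanishes by \eqref{eq:rate}. The third is a sum of
fewer than $p^4$ vanishing terms. Choosing for each $n$ a matrix $G$ with
$P_e\le\EE[P_e]$ completes the proof.\hfill$\blacksquare$

\vspace{2mm}
\begin{remark}[More than two users]
\label{rem:N}
An extension to more users is raised as a problem in \cite[Section~VI]{OE}. The
proof above applies to $Y=[X_1+\sum_{i=2}^N\gamma_iX_i+Z]^*$ for any fixed $N$.
Let $\delta$ be the minimum of $\langle\sum_{i=2}^N b_i\gamma_i\rangle$ over
nonzero integer vectors with all $|b_i|\le p-1$, and define $\Omega$ from this
$\delta$ as in \eqref{eq:omega}. The received points are again at least
$L\delta/p$ apart, so Lemma~\ref{lem:beta} holds on $\ZZ_p^N$. The matrices $W$
and $C$ now have $N$ rows, $A$ is $N\times N$, and $\rho_A$ is an average over
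$\ZZ_p^N$. The bound \eqref{eq:final} becomes
$p^{N-k}+Np^k\Omega^n+\sum_{A\ne I}\rho_A^n$, and the tests in the Appendix have
$2^N$ hypotheses instead of four. Every positive $R<-\log\Omega$ is therefore
achievable.
\end{remark}

\section{Application to Interference Alignment}
\label{sec:ia}

In the $K$-user integer-interference channel of \cite{OE}, receiver $j$ observes
\begin{align*}
Y_j=h_{jj}X_j+\sum_{i\ne j}h_{ji}X_i+Z_j
\end{align*}
and must recover the message of user $j$. The direct gains $h_{jj}$ are real, the
cross gains $h_{ji}$ are integers, and the noise is i.i.d.\
$\mathcal{N}(0,1/\SNR)$. The messages are independent and uniform, and each user
has average power at most one. The next theorem implies \cite[Theorem~2]{OE}, by
the same comparison as for Theorem~\ref{thm:main}.

\begin{theorem}
\label{thm:ia}
On the $K$-user integer-interference channel, for every prime $p$, all positive
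symmetric rates $R<\min_j\big(-\log\Omega(p,h_{jj})\big)$ are achievable.
\end{theorem}

\begin{IEEEproof}
All users employ the random encoder $f$ of Section~\ref{subsec:proof}, or that of
the Appendix if $p=2$. In both cases $f$ is a group homomorphism, and its
distribution does not involve the gains. Let $w_j$ be the message of user $j$,
and let $v$ be one more independent uniform message, known to the receivers.
Receiver $j$ computes
\begin{align*}
[\mathbf{Y}_j+f(v)]^*
=\Big[f\Big(v+\sum_{i\ne j}h_{ji}w_i\Big)+h_{jj}f(w_j)+\mathbf{Z}_j\Big]^*.
\end{align*}
Because of $v$, the two arguments of $f$ are independent and uniform, even if $p$
divides every cross gain. This is the channel \eqref{eq:channel} with
$\gamma=h_{jj}$. By the proof of Theorem~\ref{thm:main}, the sum of the $K$ error
probabilities, averaged over $G$ and $v$, tends to zero. It remains to fix values
of $G$ and $v$ that do no worse than the average.
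\end{IEEEproof}

\section{Concluding Remarks}
\label{sec:conclusion}

The error analysis uses only two properties of the channel, namely the two parts
of Lemma~\ref{lem:beta}. Part (b) limits the size of the list and determines the
rate. Part (a) distinguishes the transmitted pair from its own linear
combinations, at no cost in rate. We do not claim that \eqref{eq:rate} is
optimal. In particular, as in \cite{OE}, no shaping is used.

\appendix[The Power Constraint for $p=2$]

For $p=2$ the constellation is $\{0,-L/2\}$, which has power $3/2$. A fixed shift
would lower the power but violate linearity. We therefore include a whole cyclic
group of shifts in the code, and announce the shift in a short header.

Observe first that, for $p=2$, Lemma~\ref{lem:beta} and \eqref{eq:final} use only
that each user maps $\ZZ_2$ onto two points at distance $L/2$. They remain valid
if the users have different maps of this kind, provided that the receiver knows
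them.

Fix an integer $r\ge1$ and let $M=2^r$. With $k$ and $G$ as before, encode the
message $(\mathbf{w},u)\in\ZZ_2^k\times\ZZ_M$ by concatenating three blocks:
\begin{enumerate}
\item a header, in which each of the symbols $[Lu/2^i]^*$, $i=1,\dots,r$, is
repeated $\lceil\sqrt n\rceil$ times;
\item the body $\big[\frac L2\mathbf{w}G+\frac{Lu}{M}(1,\dots,1)\big]^*$, of
length $n$;
\item a tail of $\lceil3n/M^2\rceil$ zeros.
\end{enumerate}
This encoder is a group homomorphism, so the code is linear in the sense of
Section~\ref{subsec:problem}. For every $G$, each body symbol is uniform on
$\frac LM\{-\frac M2,\dots,\frac M2-1\}$ and has second moment $1+2/M^2$. The
expected energy is thus at most $n+2n/M^2+3r\lceil\sqrt n\rceil$, which is less
than the total length for large $n$.

The receiver first recovers the two shifts $u_1,u_2$, one binary digit at a time.
Once they are known modulo $2^{i-1}$, each user's $i$-th header symbol is one of
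two known points at distance $L/2$, selected by that user's next digit. By
Lemma~\ref{lem:beta}(a) and the bound \eqref{eq:bhatt}, applied to
$\lceil\sqrt n\rceil$ repetitions, the maximum-likelihood test among the four
possibilities has vanishing error probability. Given $u_1$ and $u_2$, the body is
covered by the observation above, so \eqref{eq:final} holds for each of the $M^2$
pairs of shifts. A union bound over these $r+1$ decoding stages gives
$\EE[P_e]\to0$.

The rate of the modified code tends to $R/(1+3/M^2)$, and intermediate block
lengths are reached by appending a bounded number of zeros. Since
$R<-\log\Omega(2,\gamma)$ and $r$ are arbitrary, every positive rate below
$-\log\Omega(2,\gamma)$ is achievable.\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{OE}
O.~Ordentlich and U.~Erez, ``Interference alignment at finite SNR for
time-invariant channels,'' arXiv:1104.5456, 2011.

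\bibitem{BPT}
G.~Bresler, A.~Parekh, and D.~N.~C. Tse, ``The approximate capacity of the
many-to-one and one-to-many Gaussian interference channels,'' \emph{IEEE Trans.
Inf. Theory}, vol.~56, no.~9, 2010.

\bibitem{EO}
R.~H. Etkin and E.~Ordentlich, ``The degrees-of-freedom of the $K$-user Gaussian
interference channel is discontinuous at rational channel coefficients,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, no.~11, 2009.

\bibitem{MGMK}
A.~S. Motahari, S.~Oveis-Gharan, M.-A. Maddah-Ali, and A.~K. Khandani, ``Real
interference alignment: Exploiting the potential of single antenna systems,''
\emph{IEEE Trans. Inf. Theory}, vol.~60, no.~8, 2014.

\bibitem{DTD}
A.~Dytso, D.~Tuninetti, and N.~Devroye, ``Interference as noise: Friend or
foe?'' arXiv:1506.02597, 2015.

\bibitem{OEj}
O.~Ordentlich and U.~Erez, ``On the robustness of lattice interference
alignment,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~5, pp.~2735--2759,
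2013.

\bibitem{OEN}
O.~Ordentlich, U.~Erez, and B.~Nazer, ``The approximate sum capacity of the
symmetric Gaussian $K$-user interference channel,'' arXiv:1206.0197, 2012.

\bibitem{ZG}
J.~Zhu and M.~Gastpar, ``Gaussian multiple access via compute-and-forward,''
arXiv:1407.8463, 2014.

\bibitem{LFPNG}
S.~H. Lim, C.~Feng, A.~Pastore, B.~Nazer, and M.~Gastpar, ``Towards an algebraic
network information theory: Simultaneous joint typicality decoding,''
arXiv:1901.03274, 2019.

\bibitem{SK}
P.~Sen and Y.-H. Kim, ``Homologous codes for multiple access channels,''
arXiv:1801.07695, 2018.

\bibitem{Gal}
R.~G. Gallager, \emph{Information Theory and Reliable Communication}. New York:
Wiley, 1968.

\bibitem{Loe}
H.-A. Loeliger, ``Averaging bounds for lattices and linear codes,'' \emph{IEEE
Trans. Inf. Theory}, vol.~43, no.~6, 1997.

\end{thebibliography}

\end{document}
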